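\documentclass[reprint,aps]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\def\cp{{\cal P}}
\def\cq{{\cal Q}}
\def\cn{{\cal N}}
\def\cm{{\cal M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short proof that private information can be superadditive\\ for any prescribed number of channel uses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Elkouss and Strelchuk proved that for every $n$ there is a quantum channel whose coherent information per use at $k+1$ uses exceeds its private information per use at $k$ uses, for all $1\le k<n$. We give a short, self-contained proof with a different channel. It has $2n$ input qubits, and for $1\le k\le n$ the private and coherent information of $k$ uses both equal $k-\epsilon$, where $\epsilon>0$ does not depend on $k$. The original proof needs a quantitative bound on the classical capacity of a high-dimensional random channel. Here it suffices that a noisy qubit cannot be made exactly pure, which follows from a rank argument. Beyond this, the proof uses only textbook entropy inequalities.
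\end{abstract}
\maketitle

Why should one more use of a channel raise the rate at which it conveys secret information? One possible reason is a fixed overhead. If each use carries one qubit, and every block of uses must pay the same small price, then longer blocks are always better. In this paper we build quantum channels that behave exactly like this, up to any prescribed block length.

Let $\cn$ be a channel from Alice's system $A$ to Bob's system $B$, and give Eve the environment $E$ of an isometric dilation. The coherent information and the private information of $\cn$ are
\begin{align}
\cq^{(1)}(\cn) &= \max_{\rho^A}\,\big[H(B)-H(E)\big],\\
\cp^{(1)}(\cn) &= \max_{\rho^{XA}}\,\big[I(X;B)-I(X;E)\big],
\end{align}
where $X$ is classical. Neither depends on the choice of dilation. All systems are finite dimensional and entropies are in bits. The limits of $\frac1k\cq^{(1)}(\cn^{\otimes k})$ and $\frac1k\cp^{(1)}(\cn^{\otimes k})$ are the quantum and the private capacity~\cite{Lloyd,Shor,Devetak,Cai}. An ensemble of pure inputs has $H(B|X)=H(E|X)$, so
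\begin{equation}\label{eq:QP}
\cq^{(1)}(\cn)\le\cp^{(1)}(\cn).
\end{equation}

Both quantities can be superadditive~\cite{DiVincenzo,SRS}, and no fixed number of uses detects the quantum capacity of every channel~\cite{Cubitt}. Elkouss and Strelchuk~\cite{ES} showed that the two sequences of rates can be strictly interleaved for as many steps as one wishes. Their channel lets Alice choose between an erasure channel and $n$ copies of the rocket channel of Smith and Smolin~\cite{rocket}. The main technical input is that the rocket channel has classical capacity at most two in every dimension, which is proved in~\cite{rocket} by a second-moment calculation over random unitaries. They combine this with an additivity lemma for the Holevo information and with the private capacity of the erasure channel, and then take the dimension large enough to absorb the error terms. The shortest version of the argument that we know, by Singh and Strelchuk~\cite{Singh}, has simpler parameters but relies on the same rocket bound and the same additivity lemma. The recent examples of superactivation of the private capacity~\cite{ZhuWang,Pauli} concern a different effect, for pairs of channels.

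We prove the theorem of~\cite{ES}, which is inequality~\eqref{eq:main} below, by evaluating both sides exactly.

\begin{theorem}\label{mainthm}
For every $n\ge2$ there are a channel $\cn_n$ with $2n$ input qubits and a number $\epsilon>0$ such that
\begin{equation}\label{eq:exact}
\cp^{(1)}(\cn_n^{\otimes k})=\cq^{(1)}(\cn_n^{\otimes k})=k-\epsilon
\end{equation}
for $1\le k\le n$. In particular, for $n>k\ge1$,
\begin{equation}\label{eq:main}
\frac1k\cp^{(1)}(\cn_n^{\otimes k})<\frac1{k+1}\cq^{(1)}(\cn_n^{\otimes k+1}).
\end{equation}
\end{theorem}

For $n=1$ there is no inequality to prove.

The channel has two modes. A \emph{cipher} scrambles a qubit, and either one of two keys unscrambles it. A \emph{courier} takes two key registers and gives one to Bob and the other to Eve, at random. Since Bob always gets one of them, a single courier makes all the ciphers in the block noiseless. Since he and Eve are treated alike, the keys cannot lift the rate above one bit per use. A block with no courier loses at least some $\epsilon>0$, whose size we never need to know. We build a loss of the same $\epsilon$ into the courier, so Alice pays it either way.

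Several ingredients come from earlier work. The switch between modes is used in~\cite{Fukuda,Cubitt,ES}, and the idea of spreading the cost of one exceptional use over the block is that of~\cite{ES}. The cipher is a variant of the retro-correctable channels of Bennett, Devetak, Shor and Smolin~\cite{BDSS}. Such channels were paired with erasure channels in~\cite{SS,Li,rocket}, and with a noiseless qubit, for zero-error communication, in~\cite{Duan}. Redundant systems, any one of which lets Bob decode, appear in~\cite{Cubitt}. The keys travel through a symmetric side channel in the sense of~\cite{SSW,Smith}. What we add is a combination in which the assisted transmission is perfect. It therefore meets the trivial dimension bound, and this is why no capacity estimate is needed.

Apart from elementary properties of entropy, we use two standard forms of strong subadditivity~\cite{LR}. \emph{Data processing} says that a channel acting on $B$ cannot decrease $H(R|B)$, and so cannot increase $I(R;B)$. \emph{Weak monotonicity} says that every tripartite state satisfies
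\begin{equation}\label{eq:wm}
H(D|F)+H(D|F')\ge0.
\end{equation}

\textbf{Main construction: cipher and courier.}
Both modes act on a data qubit $D$ and on two key registers $K_0,K_1$ of $n-1$ qubits each. Both output $D$ together with a classical record $W$.

The cipher $\cm_0$ acts as follows. All random choices are uniform and independent.
\begin{enumerate}
\item For $i=0,1$, choose $b_i$ to be the computational or the Hadamard basis, and measure the first qubit of $K_i$ in it. Call the outcome $y_i\in\{0,1\}$. Discard $K_0K_1$.
\item Choose $U\in\{I,\sigma_x,\sigma_y,\sigma_z\}$, and apply it to $D$ if $y_0=1$.
\item Output $D$ and $W=(b_0,b_1,U,\,y_0\oplus y_1)$.
\end{enumerate}
Given $W$, either one of $y_0,y_1$ is enough to undo step~2. With $W$ alone, some noise always remains.

\begin{lemma}\label{lem:mixed}
There is an $\epsilon\in(0,1]$ with the following property. If $R$ consists of at most $n-1$ qubits and $\cm_0$ is applied to any state of $DK_0K_1R$, then
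\begin{equation}
H(DR|W)\ge\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
The left side is continuous on the compact set of input states, so it suffices to show that it never vanishes. Fix an input. We find a record of positive probability for which $DR$ is not pure.

No qubit state gives a deterministic outcome in both bases. Hence we can fix $b_0,b_1$ so that neither $y_0$ nor $y_1$ is deterministic. For some parity $t$, both of the pairs $(y_0,y_1)=(0,t)$ and $(1,1\oplus t)$ then have positive probability. Otherwise at most one even pair and at most one odd pair would occur, and one outcome would be deterministic, because an even pair and an odd pair always agree in one coordinate.

Let $\rho_0,\rho_1\neq0$ be the unnormalized states of $DR$ after step~1 for these two pairs. For each $U$ the record $(b_0,b_1,U,t)$ has positive probability, and it leaves $DR$ in a state proportional to $\rho_0+U\rho_1U^*$. If all four of these operators had rank one, they would all be multiples of $\rho_0$, and their sum would have rank one. But the sum is
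\begin{equation}\label{eq:twirl}
4\rho_0+\sum_U U\rho_1U^*=4\rho_0+2\,I^D\otimes\tr_D\rho_1,
\end{equation}
which has rank at least two.
\end{proof}

Fix such an $\epsilon$. The courier $\cm_1$ does two independent things.
\begin{enumerate}
\item With probability $\epsilon$ it measures $D$ in the computational basis, leaves $D$ in the observed basis state, and writes the outcome in $W$. Otherwise it leaves $D$ untouched and sets $W={\perp}$.
\item It applies to $K_0K_1$ the isometry
\begin{equation}\label{eq:sym}
\ket{u}\ket{v}\mapsto\frac{\ket{0,u}^F\ket{1,v}^{F'}+\ket{1,v}^F\ket{0,u}^{F'}}{\sqrt2},
\end{equation}
outputs $F$ and discards $F'$.
\end{enumerate}
Thus $F$ holds a uniformly random label $i$ and the contents of $K_i$. Every vector in the range of~\eqref{eq:sym} is invariant under the exchange of $F$ and $F'$. To give the two modes the same registers, we let the cipher prepare $F$ and $F'$ in two copies of a fixed pure state, output $F$ and discard $F'$.

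The channel $\cn_n$ has one more input qubit $S$, for a total of $2n$. It measures $S$ in the computational basis, applies $\cm_s$ on outcome $s$, and appends $s$ to $W$. Bob receives $B=WDF$.

\textbf{Upper bound.}
Since Eve holds $F'$, only the data qubits can give Bob an advantage over her.

\begin{lemma}\label{lem:upper}
$\cp^{(1)}(\cn_n^{\otimes k})\le k-\epsilon$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
Take any input ensemble, with label $X$. Write $D=D_1\cdots D_k$ for the output data qubits of the $k$ uses, and likewise $W$, $F$ and $F'$. As $W$ is classical, we may choose a dilation in which $E$ contains a copy of $W$ as well as $F'$. Data processing and the exchange symmetry give
\begin{equation}
I(X;E)\ge I(X;WF')=I(X;WF).
\end{equation}
Therefore
\begin{align}
I(X;B)&-I(X;E)\le I(X;WDF)-I(X;WF)\nonumber\\
&=H(D|WF)-H(D|WFX).\label{eq:diff}
\end{align}
The string of modes is part of $W$, so the last line is an average over this string. It suffices to bound it by $k-\epsilon$ conditioned on each string. The exchange symmetry survives conditioning on $W$ and $X$.

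\emph{Some use is a courier.} With probability $\epsilon$ its data qubit is in a pure state specified by $W$. Hence
\begin{equation}
H(D|WF)\le\sum_{j=1}^kH(D_j|W)\le k-\epsilon.
\end{equation}
By the symmetry and by~\eqref{eq:wm}, applied for each value of $WX$,
\begin{equation*}
2H(D|WFX)=H(D|WFX)+H(D|WF'X)\ge0.
\end{equation*}

\emph{Every use is a cipher.} Now $F$ is in a fixed pure state and can be dropped, and $H(D|W)\le k$. Apply uses $2,\dots,k$ first, and condition on their records and on $X$. This leaves the input of the first use and $R=D_2\cdots D_k$ in some joint state, to which Lemma~\ref{lem:mixed} applies. Averaging gives $H(D|WX)\ge\epsilon$.

In both cases~\eqref{eq:diff} is at most $k-\epsilon$.
\end{proof}

\textbf{Superadditivity of $\cp^{(1)}$.}
One courier and $k-1$ ciphers attain the upper bound, and they do so coherently.

\begin{lemma}\label{lem:lower}
$\cq^{(1)}(\cn_n^{\otimes k})\ge k-\epsilon$ for $1\le k\le n$.
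\end{lemma}

\begin{proof}
Let $\ket{\Phi}=(\ket{00}+\ket{11})/\sqrt2$. Alice selects the cipher in uses $1,\dots,k-1$ and the courier in use $k$. She prepares each $D_j$ with a reference qubit $R_j$ in the state $\Phi$. For each $j<k$ and $i\in\{0,1\}$ she prepares another copy of $\Phi$. One half is the first qubit of $K_i$ in use $j$, and the other half is the $j$th qubit of $K_i$ in use $k$. There is room for this because $k-1\le n-1$. All other key qubits are set to $\ket0$. The input is purified by $R=R_1\cdots R_k$, so $H(B)-H(E)=-H(R|B)$.

From the courier Bob gets a label $i$ and the register $K_i$. For each $j<k$ he measures its $j$th qubit in the basis $b_i$ listed in the record $W_j$. The two halves of $\Phi$ give equal outcomes in the computational basis, and also in the Hadamard basis, so he obtains the bit $y_i$ of use $j$. From this bit and the recorded parity he knows $y_0$, and he undoes the Pauli operator on $D_j$. He then discards everything except the data qubits and $W_k$.

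The pairs $R_jD_j$ with $j<k$ are now in the state $\Phi$. Given $W_k$, the last pair is in the state $\Phi$ with probability $1-\epsilon$, and in a pure product state otherwise. By data processing, $-H(R|B)\ge(k-1)+(1-\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Lemmas~\ref{lem:upper} and~\ref{lem:lower}, together with~\eqref{eq:QP}, give~\eqref{eq:exact}. For $n>k\ge1$, inequality~\eqref{eq:main} then reads
\begin{equation*}
1-\frac{\epsilon}{k}<1-\frac{\epsilon}{k+1}.\qedhere
\end{equation*}
\end{proof}

\textbf{Discussion.}
The interleaving of private and coherent information can be traced to a fixed overhead per block. Because the courier repairs the ciphers exactly, any positive amount of unavoidable noise in the cipher produces the effect. The proof needs no Haar integration or unitary two-designs, no additivity theorem, and no balancing of dimension against error terms. It also determines both quantities exactly for $k\le n$, with $2n$ input qubits in place of the order $n^3$ used in~\cite{ES}. The compactness step can be made explicit: the Appendix shows that $\epsilon=1/56$ works for every $n$.

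The gap in~\eqref{eq:main} is $\epsilon/[k(k+1)]$. The rocket construction gives larger gaps, which grow with its dimension. That feature is not part of the theorem, and we do not reproduce it. Nor do we treat the locking information, which is also discussed in~\cite{ES}.

As in~\cite{ES}, the channel depends on $n$, here because one courier has room for the keys of only $n-1$ ciphers. Iyer \emph{et al.}~\cite{Iyer} recently used symmetric side channels to construct an infinite-dimensional channel whose quantum capacity is not attained by the coherent information at any finite block length. They leave the finite-dimensional case open, and our construction does not settle it.

\appendix
\section{An explicit constant in Lemma 1}

This appendix is not needed for Theorem~\ref{mainthm}. We show that the output of the cipher satisfies $H(DR|W)\ge1/56$ for every input and every finite-dimensional $R$.

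A qubit state satisfies $\langle\sigma_x\rangle^2+\langle\sigma_z\rangle^2\le1$. So in one of the two bases both outcomes have probability at least $(1-1/\sqrt2)/2>1/7$. Fix such bases $b_0,b_1$ for the two measured qubits. The cipher chooses them with probability $1/4$. Given these bases, let $m_t$ be the probability of the less likely pair $(y_0,y_1)$ of parity $t$. The two pairs that define $m_0$ and $m_1$ agree in exactly one coordinate. Hence $m_0+m_1$ is the probability of one value of $y_0$ or of $y_1$, and $m_0+m_1>1/7$.

For a parity $t$ with $m_t>0$, define $\rho_0,\rho_1$ as in Lemma~\ref{lem:mixed}. Put $p_i=\tr\rho_i$, $p=p_0+p_1$ and $\omega_U=(\rho_0+U\rho_1U^*)/p$. The Pauli sum in~\eqref{eq:twirl} gives
\begin{align}
p^2\,\mathbb{E}_U\tr\omega_U^2
&=\tr\rho_0^2+\tr\rho_1^2+\tr\big[(\tr_D\rho_0)(\tr_D\rho_1)\big]\nonumber\\
&\le p_0^2+p_1^2+p_0p_1=p^2-p_0p_1.
\end{align}
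Since $-\log_2x\ge1-x$ on $(0,1]$, we have $H(\omega)\ge1-\tr\omega^2$ for every state $\omega$. Thus
\begin{equation}
p\,\mathbb{E}_UH(\omega_U)\ge\frac{p_0p_1}{p}\ge\frac{m_t}{2}.
\end{equation}
All other records contribute nonnegative entropy, so summing over $t$ gives
\begin{equation}
H(DR|W)\ge\frac14\cdot\frac{m_0+m_1}{2}>\frac1{56}.
\end{equation}

\end{document}
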